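# Destination-Based Load-Balancing for Sparse Traffic in Satellite Networks: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A destination-based routing table splits traffic among next hops using only the destination address. We determine how well such tables balance sparse traffic on the $N\times N$ torus, a standard model of a satellite constellation. Links have unit capacity, each node sends and receives at most one unit, and the total traffic is at most $k$. Source-dependent routes are known to achieve a worst-case link load of order $\sqrt k$. We prove that the optimum for destination-based tables is $\Theta(\min\{k^{2/3},N\})$. The lower bound allows arbitrary splitting ratios, detours and loops. The upper bound is attained by an explicit loop-free scheme. The obstruction is topological: destination-based tables incur load $\Omega(\min\{k^{2/3},n^{2/5}\}/\Delta)$ on every unit-capacity planar or toroidal network with $n$ nodes and maximum degree $\Delta$. The penalty drops to a constant factor if the torus has crossing diagonal links, if its dimension is any fixed $m\ge3$, or if nodes may read the incoming port.

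**Index Terms:** satellite networks, oblivious routing, destination-based forwarding, sparse traffic, planar graphs

## I. Introduction

Traffic in a Low-Earth Orbit constellation is concentrated in a few moving hotspots, and operators would like to serve it with routing tables fixed in advance. Ramakanth and Modiano [1] formalized this problem on the $N\times N$ torus. For $k\le N^2/2$ active sources, they showed that the best oblivious routing has worst-case load about $\sqrt{2k}/4$.

Their scheme, like Valiant's [2], chooses routes using both the source and the destination. An ordinary IP routing table uses only the destination. Once two packets for the same destination reach the same node, the table treats them identically. We ask whether such tables can match the $\sqrt k$ guarantee.

For dense traffic the restriction costs only a constant factor, since routing along a row and then along a column has load at most $N$. In general it can cost much more. Unrestricted oblivious routing is $O(\log n)$-competitive in undirected networks [3]. Chiesa, Rétvári and Schapira [4], who introduced destination-based oblivious routing, gave a network in which its ratio is $\Omega(n)$. Their example uses very unequal capacities and a destination of high degree, and it forbids loops. It does not apply to the torus, for which we know of no earlier lower bound of order larger than $\sqrt k$ for tables that may split traffic.

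Our contributions are as follows. All links have unit capacity.

1. Every destination-based policy on the $N\times N$ torus has worst-case load $\Omega(\min\{k^{2/3},N\})$, even if loops are allowed (Theorem 2). Thus $N^{3/2}$ active nodes are as hard to serve as all $N^2$, up to a constant.
2. For $k\le n^{3/5}$, the bound $\Omega(k^{2/3})$ holds on every bounded-degree planar or toroidal network with $n$ nodes (Theorem 1).
3. A loop-free scheme, Spiral Load-Balancing, matches the torus bound up to a constant for all $k$ and $N$ (Theorem 3).
4. Loop-free tables achieve the optimal order $k^{1/m}$ on tori of fixed dimension $m\ge3$, and $\sqrt k$ on the two-dimensional torus with crossing diagonals (Theorem 4). On the ordinary torus, reading the incoming port also suffices (Proposition 1).

The exponent has a simple heuristic explanation. In a planar network, two streams cannot cross without sharing a node, and there the table mixes them. Traffic that travels $T$ hops should therefore spread over only about $\sqrt T$ parallel lanes. A link then collects a $1/\sqrt T$ fraction from each of $T^{3/2}$ sources. The same scaling appears in steady two-dimensional incompressible flows [5], [6]. A proof for routing must handle tables that compress traffic, create loops, and differ for every destination.

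Section II gives the model. Section III develops two tools, which Section IV combines into the lower bounds. Section V presents the spiral scheme, Section VI gives the extensions, and Section VII concludes. The longer proofs are in the appendices.

## II. Model and Problem Formulation

### A. Network and Traffic

A network is a connected simple graph with $n\ge2$ nodes and maximum degree $\Delta$. Each edge consists of two opposite *links* of unit capacity. The network is *toroidal* if it can be drawn on the torus without crossings. This includes all planar networks. The $N\times N$ torus, $N\ge3$, has node set $\mathbb Z_N^2$ and nearest-neighbor edges.

For an integer $1\le k\le n$, we use the traffic class of [1]:

$$
\mathcal D_k=\Big\{d\ge0:\ \sum_t d_{st}\le1\ \ \forall s,\quad \sum_s d_{st}\le1\ \ \forall t,\quad \sum_{s,t}d_{st}\le k\Big\}.
$$

Worst-case loads are unchanged if $d$ is also required to have at most $k$ sources and $k$ destinations [1, Lemma 1].

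### B. Destination-Based Policies

A *destination-based policy* specifies, for each destination $t$ and each node $v\ne t$, a probability distribution $P_t$ on the links leaving $v$. Packets for $t$ follow the resulting Markov chain, which must reach $t$ with probability one. The policy is *loop-free* if, for each $t$, the links of positive probability contain no directed cycle.

### C. Problem Formulation

Let $f^{st}_e$ be the expected number of times a packet from $s$ to $t$ traverses link $e$, with $f_e^{tt}=0$. The worst-case load is

$$
\theta_k(f)=\max_{d\in\mathcal D_k}\ \max_e\ \sum_{s,t}d_{st}f_e^{st}.
$$

We study its infimum $\theta_k^{\rm dest}$ over destination-based policies. The load is nondecreasing in $k$. It is at least $1/\Delta$, since a unit of traffic must leave its source.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

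## III. Preliminary Analysis

Consider a Markov chain that moves along links and has finitely many *exits*, each attached to one node. Suppose it takes an exit with probability one. Let $h(s,z)$ be the probability that a walker from $s$ takes exit $z$, and define

$$
H_k=\sum_z\ \max_{|S|\le k}\ \sum_{s\in S}h(s,z).
$$

We have $H_k\le n$. A value much smaller than $n$ means that most traffic leaves through exits that no $k$ sources dominate.

Start one walker at every node. The *flux* $\phi(Q)$ of a node set $Q$ is $|Q|$ plus the expected total number of steps into $Q$ from outside.

### A. Planar Chains Have Concentrated Exits

The first tool says that small flux forces $H_k$ to be large. It permits some exceptional sets, called *blocks*. These are disjoint connected node sets, each inducing a subgraph drawn inside a disk.

**Lemma 1.** *There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. Consider a chain as above on a toroidal network, a family of blocks, and a number $F\ge1$. Suppose that*

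$$
\phi(v)\le F\ \text{ for each node outside the blocks},\qquad
\sum_{\text{blocks }Q}\phi(Q)^2\le nF^{3/2}. \tag{1}
$$

*Then $H_k\ge c_0n$ for every integer $k\ge C_0F^{3/2}$.*

The proof, in Appendix A, replaces each node by a thin cylindrical grid and applies circle packing to the resulting planar graph. This yields groups of $k$ sources whose traffic tends to leave through the group's own exits.

### B. Throttling a Routing Table

A routing table need not satisfy (1), because all its walkers converge on one destination. The second tool removes excess traffic through artificial exits.

**Lemma 2.** *Let a destination-based policy have worst-case load $\theta$ over $\mathcal D_k$. There are a destination $t$ and numbers $b_e\ge0$, with $\sum_e b_e\le\Delta k\theta$, for which the following holds. For any caps $u_e\ge0$, exits can be added to the chain $P_t$ so that each link $e$ is traversed at most $u_e$ times in expectation, in total over all walkers, and*

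$$
H_k\le k+\sum_e\kappa_e(\theta+b_e),\qquad \sum_e\kappa_eu_e\le n, \tag{2}
$$

*for some $\kappa_e\in[0,1]$.*

*Proof.* For each link $e$, linear programming duality gives nonnegative numbers with

$$
f_e^{st}\le\alpha_{e,s}+\beta_{e,t}+\gamma_e,\qquad
\sum_s\alpha_{e,s}+\sum_t\beta_{e,t}+k\gamma_e\le\theta.
$$

We average over destinations, as in the single-path lower bound of [7]. There are at most $\Delta n$ links, so some $t$ has $\sum_e\beta_{e,t}\le\Delta\theta$. Put $b_e=k\beta_{e,t}$. Then

$$
\sum_{s\in S}f_e^{st}\le\theta+b_e\qquad\text{whenever }|S|\le k. \tag{3}
$$

Set $P_t(e)=0$ on links leaving $t$. For each link $e$, with tail $v$, consider the equation

$$
\rho_e=\min\{u_e,\sigma_e\},\qquad\text{where}\quad \sigma_e=P_t(e)\Big(1+\sum_{e'\text{ into }v}\rho_{e'}\Big).
$$

Monotone iteration from zero converges to a solution. Put $\kappa_e=1-\rho_e/\sigma_e$, or $\kappa_e=0$ if $\sigma_e=0$.

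Let a walker that selects $e$ instead take a new exit $z_e$ with probability $\kappa_e$. Let walkers at $t$ take one further exit. The expected traversal counts solve $\rho_e=(1-\kappa_e)\sigma_e$. This linear system has a unique solution because the chain terminates, so the counts are $\rho_e\le u_e$.

Exit $z_e$ takes $\kappa_e\sigma_e\ge\kappa_eu_e$ walkers in expectation, which gives the second inequality in (2). By (3), it contributes at most $\kappa_e(\theta+b_e)$ to $H_k$. The exit at $t$ contributes at most $k$. ∎

## IV. Worst-Case Load Lower Bound

Throughout this section, $A=2/c_0$.

**Theorem 1.** *Every toroidal network with $n$ nodes and maximum degree $\Delta$ satisfies*

$$
\theta_k^{\rm dest}\ge\frac c\Delta\min\{k^{2/3},n^{2/5}\}.
$$

*Proof.* Apply Lemma 2 with $u_e=2A\theta$ if $b_e\le\theta$, and $u_e=0$ otherwise. Every node has flux at most $F=1+2A\Delta\theta$, and (2) gives

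$$
H_k\le k+\frac nA+2\Delta k\theta .
$$

By Lemma 1 with no blocks, either $k<C_0F^{3/2}$ or $k+2\Delta k\theta\ge c_0n/2$. Since $\Delta\theta\ge1$, we obtain $\Delta\theta\ge c\min\{k^{2/3},n/k\}$. This proves the claim for $k\le n^{3/5}$. Monotonicity gives it for larger $k$. ∎

**Remark.** Suppose satellites are indexed by a finite abelian group and each $v$ is linked to $v\pm g_1$ and $v\pm g_2$. If this network is connected, it is a quotient of the square lattice and hence toroidal. Changing the offsets $g_1,g_2$ therefore cannot avoid Theorem 1.

On the square torus we can reach the full range of $k$. The proof above discards the links with large $b_e$. We now enclose them in blocks.

**Lemma 3.** *Give the links of the $N\times N$ torus weights $w_e\ge0$. Let $w(v)$ be the total weight of links incident to $v$, and suppose $W=\sum_vw(v)\le N^2/100$. There are blocks covering every node with $w(v)\ge1$ such that*

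$$
\sum_Q|Q|\le CW,\qquad
\sum_Q\Big(\sum_{e\text{ entering }Q}(1+w_e)\Big)^2\le CW.
$$

The proof is a covering argument, given in Appendix B.

**Theorem 2.** *On the $N\times N$ torus, $\theta_k^{\rm dest}\ge c\min\{k^{2/3},N\}$ for all $1\le k\le N^2$.*

*Proof.* By monotonicity, assume $k\le N^{3/2}$. Since the load is at least $1/4$, we may also assume that $k$, and hence $N$, exceeds a large constant. Put $F=(k/C_0)^{2/3}\ge6$. Suppose a policy has load $\theta\le\eta F$, for a small constant $\eta$.

Apply Lemma 2 with $u_e=A(\theta+b_e)$. Then

$$
H_k\le k+n/A<c_0n. \tag{4}
$$

Put $w_e=6Ab_e/F$. For small $\eta$,

$$
u_e\le\frac F6(1+w_e),\qquad W\le48A\eta k\le N^2/100.
$$

Take the blocks of Lemma 3. A node outside them has flux at most $1+5F/6\le F$. The blocks satisfy

$$
\sum_Q\phi(Q)^2\le C(W^2+F^2W)\le C\eta k(k+F^2)\le C\eta kn,
$$

where we used $F^2\le k^{4/3}\le n$. Since $k=C_0F^{3/2}$, condition (1) holds when $\eta$ is small enough. Lemma 1 then contradicts (4). ∎

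## V. Optimal Destination-Based Routing for Sparse Traffic

We now describe Spiral Load-Balancing (SLB). Packets circle inward with a random sideways motion, which keeps the traffic of each source spread out as it turns. The center of the spiral is a rounded version of the destination. Rounding prevents an adversary from aiming many sources at one link by adjusting their destinations.

Let $L=24\lceil k^{2/3}\rceil$. If $N<4L$, route along the row and then along the column. A horizontal link serves at most $N$ sources and a vertical link at most $N$ destinations, so the load is at most $N$.

Otherwise, obtain the *center* of $t\in[0,N)^2$ by rounding each coordinate down to a multiple of $L$. Describe a node by its offset $(x,y)\in(-N/2,N/2]^2$ from the center. Its *radius* is $R=\max\{|x|,|y|\}$. The table has three cases.

- **Outer boundary, $R=N/2$.** Decrease a coordinate that equals $N/2$.

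- **Spiral, $L<R<N/2$.** The sector $\{x-y>0,\ x+y\ge0\}$ and its rotations by multiples of $90^\circ$ partition the nonzero offsets. In this sector, put $u=x-y$ and $a=x+y$. If $u=1$, move west. If $a=0$, move north. Otherwise move north with probability $2/3$ and west with probability $1/3$. Rotate this rule for the other sectors.

- **Delivery, $R\le L$.** On the row or column of $t$, move straight toward $t$. Elsewhere, move toward $t$ horizontally if $x+y$ is even and vertically if it is odd.

Since $u$ and $a$ have equal parity, the spiral rule is unambiguous. Each spiral step decreases $u$ by one and does not increase $R$. The step from $u=1$ enters the next sector and decreases $R$. Delivery steps stay in the square $R\le L$ and approach $t$. Hence SLB is loop-free.

**Theorem 3.** *SLB has worst-case load at most $C\min\{k^{2/3},N\}$. Consequently, on the $N\times N$ torus,*

$$
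\theta_k^{\rm dest}=\Theta\big(\min\{k^{2/3},N\}\big)\qquad(1\le k\le N^2),
$$

*whether or not loops are permitted.*

Nearby sources contribute $O(L)$ to any link, and the remaining traffic contributes $O(k/\sqrt L)$. Appendix C gives the proof.

Compared with the optimum of [1], destination-based forwarding loses a factor $\Theta(k^{1/6})$ for $k\le N^{3/2}$. The loss peaks at $\Theta(N^{1/4})$.

## VI. Extension to Higher Dimensions and Richer Forwarding

The penalty disappears when streams can cross without sharing a node.

**Theorem 4.** *Consider the $N$-ary $m$-cube for a fixed $m\ge3$, or let $m=2$ and add both diagonals to every unit square of the $N\times N$ torus. Then $\theta_k^{\rm dest}=\Theta(k^{1/m})$ for $1\le k\le N^m$, with constants depending on $m$. Loop-free tables attain the upper bound. The lower bound holds for all routings, even traffic-dependent ones.*

The proof is in Appendix D.

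On the ordinary torus, a node can separate crossing streams if it knows where a packet came from. This use of direction as memory is familiar from lifted Markov chains [8], [9].

**Proposition 1.** *On the $N\times N$ torus, tables that depend on the destination and the incoming port, with a separate port for new packets and with loops allowed, achieve load at most $4\lceil\sqrt k\rceil$.*

*Proof.* Let $r=\lceil\sqrt k\rceil\le N$. A new packet moves north, and after each northward hop it turns east with probability $1/r$. After each eastward hop ending in one of the columns $t_x,\dots,t_x+r-1$, it turns south with probability $1/r$. It turns west at the row of $t$ and continues to $t$.

A northward link has load at most $\sum_{j\ge0}(1-1/r)^j=r$. A northbound or eastbound packet survives a full lap with probability at most $1/2$. It therefore turns east in a given row, or south in a given column, with probability at most $2/r$. Eastward links have load at most $4k/r$, and southward links at most $2k/r$. A westward link serves at most $r$ destinations. ∎

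## VII. Conclusion

On the two-dimensional torus, destination-based forwarding raises the optimal worst-case load from order $\sqrt k$ to order $\min\{k^{2/3},N\}$. No choice of splitting ratios avoids this loss, but crossing links or knowledge of the incoming port do. Our bounds determine growth rates, and we have not optimized their constants. The leading constant on the torus remains open, as does the tightness of the term $n^{2/5}$ in Theorem 1.

## Appendix A. Proof of Lemma 1

We use two published results.

- **Circle packing [10].** The vertices of a finite simple planar graph can be represented by disks with disjoint interiors, so that adjacent vertices have tangent disks.

- **Disjoint annuli ([11, Corollary 3.2], as stated in [12, Proposition 2.1]).** There is an absolute $c_1>0$ with the following property. For every finite nonatomic measure $\mu$ on $\mathbb R^2$ and every integer $j\ge1$, there are $j$ annuli $\{r_i\le|x-o_i|<R_i\}$, with $r_i\ge0$, each of measure at least $c_1\mu(\mathbb R^2)/j$. Their enlargements $\{r_i/2\le|x-o_i|<2R_i\}$ are pairwise disjoint.

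The following consequence is a version of the test-function constructions in [13]–[15].

**Lemma 4.** *Let $U$ be a set of vertices in a finite planar graph of maximum degree at most four. Put $c_2=c_1/12$, and let $1\le j\le c_2|U|$ be an integer. There are functions $\psi_1,\dots,\psi_j$ with values in $[0,1]$ and disjoint supports such that each $\psi_i$ equals one on at least $c_2|U|/j$ vertices of $U$ and has energy*

$$
\sum_{\text{edges }xy}(\psi_i(x)-\psi_i(y))^2\le C.
$$

*Proof.* Take a circle packing. Represent each vertex by a point inside its disk, with no four points on a circle or line. Spread unit mass over a tiny disk around each point of $U$. If these disks are small enough, no circle meets four of them. Each of the $j$ annuli for this measure then contains at least $c_1|U|/j-6\ge c_2|U|/j$ points of $U$.

For a center $o$, define $g_R(x)=\min\{1,\max\{0,2-|x-o|/R\}\}$ and $g_0=0$. Put $\psi_i=g_{R_i}-g_{r_i/2}$, centered at $o_i$. This function equals one on the annulus and vanishes outside its enlargement. It remains to bound the energy of $g_R$.

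At most 36 packing disks of radius at least $R$ meet $B(o,4R)$, since each contains a radius-$R$ disk inside $B(o,6R)$. Their incident edges contribute $O(1)$. Any other contributing edge joins two disks contained in $B(o,6R)$. If their radii are $\varrho$ and $\varrho'$, it contributes at most $4(\varrho+\varrho')^2/R^2$. These terms sum to $O(1)$ by the degree bound and a comparison of areas. ∎

Call each block, and each node outside the blocks, a *cell*. Nodes outside the blocks are *ordinary*.

**Step 1: Reduction to the plane.** Lift the chain to the universal cover of the torus. Keep a $J\times J$ array of lifts of each cell, and turn links leaving this finite graph into new exits. No cell has larger flux than in the original chain, so (1) holds with $J^2n$ nodes.

Walks have finite expected length. Hence the new exits take $o(J^2)$ walkers in expectation as $J\to\infty$.

For a lift $\tilde z$ of an old exit $z$, the probabilities of reaching $\tilde z$ from all lifts of $s$ sum to at most $h(s,z)$, by translation invariance in the full cover. Thus the lifted value of $H_k$ is at most $J^2H_k+o(J^2)$.

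It therefore suffices to treat planar graphs, not necessarily connected, with $n\ge k$. By continuity, we may also assume that all probabilities are rational, at the cost of replacing $F$ by $2F$.

**Step 2: An auxiliary planar graph.** Put $w=\lceil\sqrt F\rceil$, and let $M$ be a large, sufficiently divisible integer. Consider each exit and each link between different cells. If the walkers use it $\rho$ times in expectation, replace it by $M\rho$ parallel *strands*. Also give each node $M$ incoming *birth strands*.

Whenever a walker starts, changes cell or exits, it selects one of the corresponding strands uniformly and independently. Every strand is then used $1/M$ times in expectation. A cell $Q$ has $q=M\phi(Q)$ incoming strands and $q$ outgoing strands.

Contract each cell in the drawing. Replace it by concentric cycles of length $2q$, joined by $2q$ radial paths, one for each strand in its cyclic order. Use $q/w$ cycles for an ordinary node and $q$ cycles for a block. A strand between two cells joins the outer ends of its two radial paths. For a birth or exit strand, call the outer end its *marker*.

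Inside the innermost cycle, match incoming paths to outgoing paths by noncrossing edges. Such a matching is obtained by repeatedly pairing and removing two cyclically adjacent paths of opposite types.

The resulting graph is planar and has maximum degree at most four. Its number of edges is at most

$$
4M^2\Big(\frac{nF^2}{w}+\sum_{\text{blocks}}\phi(Q)^2\Big)\le8M^2nF^{3/2}. \tag{5}
$$

Apply Lemma 4 to the $Mn$ birth markers, with $j=\lceil2n/k\rceil\le3n/k$. Each edge meets at most two of the supports. Writing $\|\nabla\psi\|_1=\sum_{xy}|\psi(x)-\psi(y)|$, Cauchy–Schwarz and (5) give

$$
\sum_i\|\nabla\psi_i\|_1\le CM\sqrt{jnF^{3/2}}. \tag{6}
$$

**Step 3: Few walkers escape.** Fix $\psi=\psi_i$. A walker *escapes* $\psi$ if its birth marker has value one and its exit marker has value zero. We bound escapes by a forward and backward martingale decomposition in the spirit of [16]. Let $\mathbb E^\Sigma$ denote expectation summed over all walkers.

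In each ordinary node $v$, select the cycle of least energy. Let $\mathcal E_v$ be the total energy of its cycles, and let $\omega_v$ be the oscillation of $\psi$ on the selected one. Cauchy–Schwarz gives

$$
\omega_v^2\le2q\cdot\frac{\mathcal E_v}{q/w}=2w\mathcal E_v. \tag{7}
$$

In each block, select the cycle of least total variation.

For a visit to a cell, let $x$ and $y$ be the values of $\psi$ where the walker's incoming and outgoing radial paths meet the selected cycle. At an ordinary node, let $\bar x_v$ and $\bar y_v$ be the averages of these values over incoming and outgoing strands. Then

$$
\psi(\text{exit marker})-\psi(\text{birth marker})=X+Y+Z,
$$

where $X=\sum(\bar x_v-x)$ and $Y=\sum(y-\bar y_v)$ run over visits to ordinary nodes. The remainder $Z$ has three parts.

- *Changes along strands and radial paths outside the selected cycles.* Each strand is used $1/M$ times in expectation, and different strands use different edges.
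- *A term $\bar y_v-\bar x_v$ for each ordinary visit.* By the matching, $\phi(v)|\bar y_v-\bar x_v|$ is at most $1/M$ times the variation on the radial and matching edges of $v$.
- *A term $y-x$ for each block visit.* There are $q/M$ visits in expectation. Each term has absolute value at most $1/q$ times the total variation on the block's cycles.

Each part contributes at most $\|\nabla\psi\|_1/M$, so

$$
\mathbb E^\Sigma|Z|\le3\|\nabla\psi\|_1/M. \tag{8}
$$

Given the history up to an arrival at an ordinary node, the outgoing strand is uniform among that node's outgoing strands. The terms of $Y$ are therefore martingale differences.

For $X$, the expected sum of all terms after a visit to $v$ is a number $m_v$ that depends only on $v$. This is where we use that forwarding ignores the packet's past. The cross terms in $\mathbb E^\Sigma X^2$ equal

$$
2\sum_v\frac{m_v}{M}\sum_{\text{strands into }v}(\bar x_v-x)=0.
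$$

These expansions converge absolutely because walk lengths have exponential tails. By (7),

$$
\mathbb E^\Sigma X^2+\mathbb E^\Sigma Y^2\le2\sum_v\phi(v)\omega_v^2\le CFw\le CF^{3/2}. \tag{9}
$$

An escape requires one of $|X|,|Y|,|Z|$ to be at least $1/3$. By Markov's inequality, (6), (8) and (9), the expected number of escapes from all the functions is at most

$$
CjF^{3/2}+C\sqrt{jnF^{3/2}}
\le Cn\Big(\frac{F^{3/2}}k+\sqrt{\frac{F^{3/2}}k}\Big)
\le\frac{c_2n}4,
$$

provided $C_0$ is large enough.

**Step 4: Counting exits.** Let $\xi_i(s)$ be the fraction of birth markers of $s$ at which $\psi_i=1$. Let $\zeta_i(z)$ be the fraction of markers of $z$ at which $\psi_i>0$. Disjointness of the supports gives $\sum_{i,s}\xi_i(s)\le n$ and $\sum_i\zeta_i(z)\le1$.

Call $i$ *small* if $\sum_s\xi_i(s)\le k$. At least half the indices are small, since $k\ge2n/j$. Every index has $\sum_s\xi_i(s)\ge c_2n/j$. Subtracting the escapes gives

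$$
\frac{c_2n}4\le\sum_z\sum_{i\text{ small}}\zeta_i(z)\sum_s\xi_i(s)h(s,z)\le H_k.
$$

The last inequality holds because $0\le\xi_i\le1$ and $\sum_s\xi_i(s)\le k$. This proves Lemma 1 with $c_0=c_2/4$. ∎

## Appendix B. Proof of Lemma 3

Let $B(v,r)$ be the set of nodes at $\ell_\infty$ distance less than $r$ from $v$. For each node with $w(v)\ge1$, let $r(v)$ be the largest integer $r$ with $w(B(v,r))\ge r^2$. Then $1\le r(v)\le\sqrt W\le N/10$.

Greedily choose disjoint squares $B(v_i,r_i)$, with $r_i=r(v_i)$, in nonincreasing order of radius. We have $\sum_i r_i^2\le W$, and the squares $B(v_i,2r_i)$ cover all nodes of weight at least one.

By maximality, $w(B(v_i,3r_i))<9r_i^2$. Hence, for some integer $R_i\in(2r_i,3r_i]$, the links crossing the boundary of $D_i=B(v_i,R_i)$ have total weight at most $9r_i$. Give link $e$ the *cost* $1+w_e$. The boundary of $D_i$ then costs at most $Cr_i$.

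Put $Q_i=D_i\setminus\bigcup_{j<i}D_j$. The blocks are the connected components of these sets. Their total size is at most $36W$.

Every link entering a block of $Q_i$ crosses the boundary of some $D_j$ with $j\le i$. Let $p_{ji}$ be the cost of the links that cross the boundary of $D_j$ and end in $Q_i$. Then $\sum_i p_{ji}\le Cr_j$.

If $j\le i$ and $p_{ji}>0$, then $v_j$ is within distance $6r_j$ of $v_i$. The chosen squares are disjoint, so for fixed $i$ only $O(1)$ such indices have radii in any dyadic range. Summing a geometric series gives $\sum_{j'=j}^i p_{j'i}\le Cr_j$. Therefore

$$
\sum_i\Big(\sum_{j\le i}p_{ji}\Big)^2
\le2\sum_j\sum_{i\ge j}p_{ji}\sum_{j'=j}^ip_{j'i}
\le C\sum_jr_j^2\le CW.
$$

Splitting each $Q_i$ into components can only reduce the sum of squares. ∎

## Appendix C. Proof of Theorem 3

Assume $N\ge4L$. We show that the traffic through each node $v$ is $O(L)$.

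Packets leave the outer boundary within two steps and never return. That case contributes $O(1)$ load and shifts each source by at most two steps, which affects the bounds below by a constant factor.

**Motion within a sector.** Until the last step in a sector, $a$ follows a walk on the nonnegative integers. It increases with probability $2/3$ and decreases otherwise, except that it always increases from zero. Its $j$-step probabilities satisfy

$$
p_j(a,a')\le\frac C{\sqrt{j+1}},\qquad
\sum_ap_j(a,a')\le\frac32,\qquad
\sum_{j\ge0}p_j(0,a')\le C. \tag{10}
$$

For the first bound, the positive drift makes a visit to zero after time $j/2$ exponentially unlikely. Without such a visit, the remaining steps obey the usual binomial bound. For the second, the measure with mass $2/3$ at zero and mass one elsewhere does not increase under a step. The third holds because the probability of never returning to a state is bounded below uniformly.

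Extend the spiral rule to all nonzero points of $\mathbb Z^2$, and suppose $v$ has radius at least $L$. A walk to $v$ has radius at least $L$ throughout.

Call a stay in one sector a *passage*. Every passage after the first starts at an *entry node*, where $a=0$ and $u=2R$, and lasts $2R$ steps. The walk in (10) visits zero at most twice in expectation. Thus the expected radius at the end of such a passage is at most $R/3+1$. For $R\ge24$, Markov's inequality shows that the radius at least halves with probability at least $1/4$. In expectation, only $O(1)$ passages therefore start in each dyadic range of radii above $L$.

**Late arrivals.** We claim that a packet reaches $v$ after more than $2L$ steps with probability at most $C/\sqrt L$. There are three cases.

- *It arrives during its first passage.* The first bound in (10) applies.
- *The preceding passage lasted fewer than $L$ steps.* That passage was the first, so more than $L$ steps follow it. Condition on the entry node and apply the same bound.
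- *The preceding passage lasted at least $L$ steps.* A passage of length $j$ ends at a specified entry node with probability at most $C/\sqrt j$. Summing over the first passage and the dyadic ranges gives $C/\sqrt L$ for each entry node of radius at least $L$. Now sum over entry nodes using the third bound in (10).

Late arrivals thus contribute at most $Ck/\sqrt L=O(L)$.

**Early arrivals.** Let $g(s,v)$ be the probability of reaching $v$ within $2L$ steps. Such a walk changes sector at most once. By the second bound in (10), walks with no change contribute $O(L)$ to $\sum_sg(s,v)$. Likewise, first passages of length at most $2L$ deliver total probability $O(L)$ to each entry node. The third bound then gives

$$
\sum_sg(s,v)\le CL. \tag{11}
$$

The function $g(\cdot,v)$ depends on the destination, but it has only $O(1)$ possible forms as a function of $s-v$. Indeed, the rule within $2L$ steps of $v$ is determined by the values $x(v)\pm y(v)$, clipped to $[-2L-2,2L+2]$. Centers are rounded to multiples of $L$, so these values have $O(1)$ possible residues modulo $L$ before clipping, even allowing for wraparound.

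Each source sends at most one unit. Summing (11) over the possible forms bounds the early traffic by $O(L)$.

**Delivery.** Only $O(1)$ delivery squares contain $v$. Only $O(L)$ of their destinations share a row or column with $v$, and these receive $O(L)$ traffic.

Any other packet reaches $v$ along one of four staircases in its square, according to the quadrant containing the destination. Each staircase has $O(L)$ nodes in the square and at most eight on its boundary. Packets starting on it contribute $O(L)$. Packets arriving from the spiral enter at one of its boundary nodes, each of which receives $O(L)$ spiral traffic by the bounds above.

The load is therefore $O(L)=O(k^{2/3})$. Theorem 2 supplies the matching lower bound. ∎

## Appendix D. Proof of Theorem 4

Constants here may depend on $m$. For the lower bound, let a cube of side $\lfloor\min\{k^{1/m},N/2\}\rfloor$ send its traffic to a disjoint translate. Its ratio of nodes to outgoing links is $\Omega(k^{1/m})$.

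For the upper bound, we build a scheme with boundedly many states per location and then store each state at its own node. Since every node can be a source, the scheme must balance traffic from every initial state. It moves between random points of successive boxes, as in mesh routing schemes such as [17].

**Tiles and boxes.** Let $p$ be a large constant. Divide the network into $N'\times\dots\times N'$ tiles with sides between $p$ and $2p$, where $N'=\lfloor N/p\rfloor$. We may assume $N'\ge8$, since otherwise the network has bounded size. Work first on the torus of tiles.

Let $r=2^J$ be the largest power of two not exceeding $\min\{k^{1/m},N'/8\}$, so $r=\Theta(k^{1/m})$. Fix a product partition into boxes with sides in $[r,2r)$.

Let $\tau$ be the destination's tile, and let $\tau_j$ be $\tau$ rounded down coordinatewise to multiples of $2^j$. Define

$$
Q_j=\tau_j+[2\cdot2^j,\,3\cdot2^j)^m,\qquad 0\le j\le J.
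$$

Give each partition box a *successor*: an adjacent box one step closer to the box containing $\tau$. From that box, the successors are $Q_J,Q_{J-1},\dots,Q_0,\{\tau\}$.

**Stages.** A *stage* moves a packet from a box to its successor by sweeping coordinates $1,\dots,m$ in order. For one coordinate, let $I$ be the side of the successor, and let $I'$ be the interval spanned by the sides of both boxes. The packet moves up to the top of $I'$ and then moves down. While descending, it stops at the $a$-th lowest point of $I$ with probability $2/(a+1)$.

A packet descending from the $b$-th lowest point stops at the $a$-th, for $a\le b$, with probability $2a/(b(b+1))$. Since $|I'|=O(|I|)$, two facts follow.

- **(S1)** A complete sweep ends at any given point with probability at most $2/|I|$, independently of the past.
- **(S2)** The probabilities of ending at a given point, summed over all starting positions and both directions, total $O(1)$.

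A state consists of a tile, a stage, an axis and a direction. We keep only states that a stage can reach from its initial box. The state graph is acyclic and has out-degree at most two. Each tile has $O(1)$ states for a given destination, because the stage from $Q_j$, for $j\ge1$, stays at distance $\Theta(2^j)$ from $\tau$.

**Load.** The *scale* of a stage is $2^j$ if it starts from $Q_j$, and $r$ otherwise. Fix a tile $x$, a scale $\ell$ and an axis $i$. Allow packets to start in arbitrary states, with $O(1)$ traffic starting or ending in each tile. We bound the traffic passing through $x$ along axis $i$ in stages of scale $\ell$.

A packet that has completed a full stage does so with probability $O(\ell^{1-m})$, by (S1) applied to the other coordinates. The relevant traffic is $O(\ell^m)$. For $\ell=r$, this follows from $k=O(r^m)$. For smaller $\ell$, the destination must be within distance $O(\ell)$ of $x$. These packets contribute $O(\ell)$.

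Every other packet started in the current or preceding stage. Because the boxes are aligned, only $O(1)$ sweep sequences are possible, over all destinations. For each sequence the coordinates move independently. Summing over starting tiles gives a factor $O(1)$ for each coordinate other than $i$, by (S2), and a factor $O(\ell)$ for coordinate $i$. These packets also contribute $O(\ell)$.

Summing over axes and dyadic scales gives $O(r)$ traffic through each tile.

**Removing the states.** Replace each merge in the state graph by a binary in-tree, so that all degrees are at most three. Give each arc between adjacent tiles its own link across their common face, with these links well separated. Each tile must now contain a subdivision of a bounded-size graph with prescribed boundary terminals.

For $m\ge3$, draw this graph in a solid cube without intersections and approximate the drawing by lattice paths. For $m=2$, draw it with simple crossings and realize each crossing by the two diagonals of a unit square. Only finitely many graphs occur, independently of $p$, so one sufficiently large $p$ serves for all of them.

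A node representing a state uses that state's transition probabilities, and the other nodes on these paths forward along them. Remaining nodes forward by shortest paths within their tile to the embedded graph. In the destination's tile, replace all rules by shortest paths within that tile to the destination.

These tables are destination-based and loop-free. Within $O(1)$ steps, each source reaches its destination or a determined state. A link carries at most the traffic through the states of nearby tiles, plus $O(1)$ local traffic. Its load is therefore $O(r)=O(k^{1/m})$. ∎
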